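\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Spectral Herding: Near-Minimax Active Learning from Euclidean Features and Uncertainty Bounds at All Label Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
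\maketitle

\begin{abstract}
Methods such as Uncertainty Herding choose labels using a feature distance and a pointwise uncertainty. We determine how well any active learner can do with this information. In our model, a Euclidean distance bounds the probability that two points have different labels, and the uncertainty bounds the probability that the current prediction is wrong. We assume that some label distribution meets these bounds with a factor of two to spare, and measure expected error under the worst distribution that meets them.
We introduce \emph{spectral coverage}, an objective given by a semidefinite program, and an algorithm, Spectral Herding, which produces one sequence of queries without looking at the answers. On every finite pool and for every $B$, its error after $O(B\log(2/\varepsilon))$ labels is $O(R^*(B)+\varepsilon)$, where $R^*(B)$ is the minimax error over all adaptive, randomized learners with $B$ labels. The constants do not depend on the pool, the dimension or the number of classes.
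In the same model, a form of uncertainty coverage gives the minimax error of \emph{deterministic} selection to within a factor of two. With polylogarithmically more labels, it is within a factor $O(\sqrt{\log n})$ of the unrestricted optimum at budget $n$, and this factor is tight. On some pools, deterministic selection needs exponentially many labels in the dimension while Spectral Herding needs polynomially many.
\end{abstract}

\section{Introduction}

An active learner decides which points of an unlabeled pool to have annotated. Two kinds of information usually guide this decision. A pretrained feature map indicates which points are likely to share a label, and the current classifier indicates which of its predictions are doubtful. Experiments favor the first when labels are few and the second when they are plentiful \citep{typiclust,probcover}. \citet{uherding} combine them in an objective called uncertainty coverage, and report that its greedy maximizer, Uncertainty Herding (UHerding), performs well across budgets.

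Their analysis shows that UHerding approximately maximizes uncertainty coverage. It does not compare the resulting classification error with what other methods could achieve. Is coverage the right use of a distance and an uncertainty? How much better could a learner do by randomizing, by replanning after each label, or by spending unlimited computation? Can one tractable method match that learner at every budget?

We study these questions in a model which assumes only that the two inputs are valid. Two labels differ with probability at most the Euclidean distance between their features, and a current prediction is wrong with probability at most its uncertainty. The joint distribution of the labels is otherwise arbitrary. Let $R^*(B)$ be the smallest worst-case expected error attainable on the given pool with $B$ labels. Under a factor-two slack condition on the bounds, which is automatic when there is no current classifier, we prove the following.

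\begin{enumerate}
\item One method is near-minimax on every pool and at every budget. \emph{Spectral Herding} has error $O(R^*(B)+\varepsilon)$ after $O(B\log(2/\varepsilon))$ labels (Theorem~\ref{thm:main}). It uses convex programs of polynomial size, and its queries do not depend on the answers. When there is no current classifier, a variant also dispenses with the lengthscale, at the cost of one more logarithm (Corollary~\ref{cor:sigma}).
\item The uncertainty left uncovered by the best $B$ points, for a suitable kernel, is the minimax error of deterministic selection up to a factor of two (Proposition~\ref{prop:det}). Greedy maximization of this coverage has error $O(\sqrt{\log n}\,(R^*(B)+\varepsilon))$ after $n=O(B\log^2(2/\varepsilon))$ labels (Corollary~\ref{cor:greedy}).
\item The factor $\sqrt{\log n}$ cannot be avoided by deterministic selection, and it can be very expensive in labels. On the $D$-dimensional hypercube, deterministic selection needs $e^{\Omega(D)}$ labels to get below error $1/8$. Spectral Herding reaches any fixed error with $D^{O(1)}$ labels (Proposition~\ref{prop:cube}).
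\end{enumerate}

Coverage explains each label by one nearby annotated point. Spectral coverage instead explains the whole labeling by a low-dimensional space of functions. The main difficulty is to show that no learner can beat the best such space. This requires rounding a vector solution of a semidefinite program to a hard distribution of discrete labels. Rounding of this kind usually loses a square root, as in Cheeger's inequality. We show that for Euclidean features, Kirszbraun's extension theorem reduces the loss to a constant.

\section{Related Work and Background}
\label{sec:background}

The pool is a set $\X$ of $N$ points with positive weights $\mu(x)$ summing to one. A feature map $g$ into a Euclidean space of any dimension and a lengthscale $\sigma>0$ define
\[
d(x,x')=\norm{g(x)-g(x')}/\sigma .
\]
There are $K\ge2$ classes, identified with $\mathbb Z_K$. We are given a current classifier $f:\X\to\mathbb Z_K$ and an uncertainty $U:\X\to[0,\infty)$. Let $\cP(d,U)$ be the set of distributions of labelings $Y\in\mathbb Z_K^{\X}$ such that
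\begin{equation}
\Pr(Y_x\ne Y_{x'})\le d(x,x'),\qquad \Pr(Y_x\ne f(x))\le U(x)\qquad\text{for all }x,x'\in\X .
\label{eq:model}
\end{equation}
A point whose label is already known has $U(x)=0$. The first condition holds, for example, for the sign of a centered Gaussian process with covariance $e^{-d^2}$, and whenever labels agree with probability at least $e^{-d}$. The distance induced by any positive semidefinite kernel is also allowed as $d$.

Throughout, we assume the \emph{slack condition}
\begin{equation}
\cP(d/2,\,U/2)\ne\emptyset .
\label{eq:slack}
\end{equation}
It holds whenever $d$ and $U$ are obtained by doubling valid bounds. In the \emph{cold start} there is no useful classifier and we take $U\equiv2$; a constant labeling then verifies \eqref{eq:slack}.

A learner knows $\mu,d,f,U$, queries labels one at a time, and outputs $h:\X\to\mathbb Z_K$. Its \emph{risk} is
\[
\sup_{P\in\cP(d,U)}\ \E\,\mu\{x: h(x)\ne Y_x\},
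\]
where the expectation is over $Y\sim P$ and the learner's own randomness. We write $R^*(B)$ for the infimum of the risk over all learners making at most $B$ queries. These may be adaptive, randomized and computationally unbounded, so they include every scheme that retrains a model between queries. We write $R^{\mathrm{det}}(B)$ for the same infimum when each query must be a deterministic function of the earlier answers.

A confident prediction at one point also constrains its neighbors. We therefore work with the \emph{effective uncertainty}
\[
u(x)=\min\Bigl\{1,\ \min_{x'\in\X}\bigl(U(x')+d(x,x')\bigr)\Bigr\},
\]
which is $1$-Lipschitz for $d$ and at most $U$. Logarithms are natural unless marked, and $C$ denotes a sufficiently large absolute constant.

\paragraph{Uncertainty-based Methods}
Guarantees for uncertainty-driven selection usually assume a fully specified prior. Examples are query by committee \citep{qbc}, adaptive submodular objectives \citep{golovin}, and myopic selection in Bayesian linear regression \citep{mussmann}. For a hypothesis class $H$, \citet{pricezhou} compete with the optimal learner up to a factor $\log|H|$ in labels and constants in error, in time polynomial in $|H|$. Our model fixes neither a prior nor a small class: every labeling may have positive probability.

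\paragraph{Representation-based Methods}
Core-set selection \citep{coreset}, ProbCover \citep{probcover} and MaxHerding \citep{maxherding} optimize upper bounds on error built from the distance to the nearest labeled point. \citet{ksu} analyze an active nearest-neighbor learner in general metric spaces. On graphs, \citet{guillory} bound error through the cut size of the labeling, and \citet{trees} give algorithms that are optimal up to constants on trees. For Gaussian inputs, \citet{kos08} learn sets of bounded surface area by polynomial regression and prove nearly matching lower bounds. Theorem~\ref{thm:main} can be read as an analogue of their result for an arbitrary weighted pool, with the function space computed from the pool.

\paragraph{Hybrid Methods}
\citet{selectal} switch between low- and high-budget strategies, while \citet{uherding} and \citet{kvolume} use a single rule. \citet{machnio} study the mechanisms behind the change of regime. To our knowledge, none of these methods has been shown to be near-minimax on every pool.

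\paragraph{Tools from approximation and geometry}
Our semidefinite program resembles maximum variance unfolding \citep{sun}, with a different objective and with distances in place of squared distances in the constraints. Approximating a uniformly continuous map by a Lipschitz one through an extension theorem is classical \citep[Chapter~2]{bl}; we combine it with hyperplane rounding \citep{gw}. Our sampling step is the randomized barrier method of \citet{chkifa}, which builds on \citet{bss}; see also \citet{chenprice}. Proposition~\ref{prop:det} adapts the usual fooling argument of optimal recovery \citep{tww}. Theorem~\ref{thm:gap} uses the radii of \citet{mettu}, in the manner of \citet{badoiu}. Its factor $\sqrt{\log k}$ parallels the one in higher-order Cheeger inequalities \citep{lot,lrtv}.

\section{Method}

We first define the objective and show that it limits every learner. We then give an algorithm that attains it. Proofs are collected in Appendix~\ref{app:proofs}.

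\subsection{Spectral Coverage}

We relax a random labeling to a field of vectors, keeping only the second-moment consequences of \eqref{eq:model}.

\begin{definition}
Let $\cF$ be the set of maps $\Phi$ from $\X$ into a Euclidean space such that
\[
\norm{\Phi(x)-\Phi(x')}^2\le d(x,x'),\qquad \norm{\Phi(x)}^2\le u(x)\qquad\text{for all }x,x'.
\]
Let $G_\Phi$ be the matrix with entries $\sqrt{\mu(x)\mu(x')}\,\ip{\Phi(x)}{\Phi(x')}$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues. The \emph{spectral coverage} of $\Phi$ at rank $k$ is $\lambda_1+\dots+\lambda_k$. The \emph{spectral residual} of the pool is the most that can remain uncovered:
\[
T(k)=\max_{\Phi\in\cF}\ \sum_{i>k}\lambda_i(G_\Phi).
\]
\end{definition}

The matrices $G_\Phi$ form a compact convex set, described by positive semidefiniteness and $O(N^2)$ linear inequalities. Ky Fan's principle and the minimax theorem give
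\begin{equation}
T(k)=\min_{0\preceq A\preceq I,\ \tr A\le k}\ \max_{\Phi\in\cF}\ \tr\bigl((I-A)G_\Phi\bigr).
\label{eq:sdp}
\end{equation}
Dualizing the inner maximum makes this a semidefinite program with $O(N^2)$ variables. Our central result is that the relaxation loses little.

\begin{theorem}\label{thm:lower}
Assume the Euclidean model \eqref{eq:model} and the slack condition \eqref{eq:slack}. For all integers $B\ge1$, all $\varepsilon\in(0,1]$ and all integers $k\ge50B\log(2/\varepsilon)$,
\[
T(k)\le 900\,R^*(B)+2\varepsilon .
\]
\end{theorem}

To see the obstacle, suppose that $\norm{\Phi(x)}^2=r$ everywhere. Cutting $\Phi$ with a random hyperplane can separate two points at distance $d\ll r$ with probability of order $\sqrt{d/r}$. No fixed rescaling of this probability brings it below $d$ at all short distances. We replace $\Phi$ by a Lipschitz field pointing in almost the same directions, and cut that field instead. The result is a single label distribution that is hard even for a learner who knows it.

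\subsection{Spectral Herding}

Write $e_c$ for the one-hot vector of class $c$. We first fix probability vectors $p(x)\in\R^K$ with
\begin{equation}
\norm{p(x)-p(x')}_1\le2d(x,x'),\qquad \norm{p(x)-e_{f(x)}}_1\le2U(x).
\label{eq:ref}
\end{equation}
This is a linear feasibility problem, solved by the marginals of any distribution in $\cP(d,U)$. The algorithm learns a correction to $p$.

\begin{definition}[Spectral Herding]\label{def:alg}
For $k=1,2,4,\dots$, ending with the first $k\ge N$, run the following block.
\begin{enumerate}
\item \emph{Choose a function space.} Let $A$ solve \eqref{eq:sdp}. Let $V$ consist of the functions $x\mapsto a_x/\sqrt{\mu(x)}$, where $a$ lies in the span of the eigenvectors of $A$ with eigenvalue above $1/2$. Put $m=\dim V\le2k$, and let $\varphi(x)\in\R^m$ list the values of an $L^2(\mu)$-orthonormal basis of $V$.
\item \emph{Select points.} Set $M_0=mI$. For $i=1,\dots,6m$, let $H_i=M_{i-1}-I/3$ and
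\[
w_i(x)=\frac{\varphi(x)^\top H_i^{-2}\varphi(x)}{\tr H_i^{-1}-\tr M_{i-1}^{-1}}-\varphi(x)^\top H_i^{-1}\varphi(x).
\]
Query a point $x_i$ drawn with probability proportional to $\mu(x)\max(w_i(x),0)$, and set $M_i=H_i+\varphi(x_i)\varphi(x_i)^\top/w_i(x_i)$.
\item \emph{Predict.} Let $\hat Z\in V^K$ minimize $\sum_i\norm{e_{Y_{x_i}}-p(x_i)-\hat Z(x_i)}^2/w_i(x_i)$, and set $h_k(x)\in\argmax_c\,(p(x)+\hat Z(x))_c$.
\end{enumerate}
If $m=0$, the block makes no queries and $\hat Z=0$. When stopped at any budget, the method returns the classifier of its last completed block.
\end{definition}

The score $w_i$ favors points that represent directions of $V$ which the earlier selections cover poorly. The queries depend neither on the answers nor on the final budget.

\begin{proposition}\label{prop:upper}
Block $k$ uses at most $12k$ labels, and $h_k$ has risk at most $160\,T(k)$.
\end{proposition}

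We state results for exact solutions of \eqref{eq:sdp}; an additive error $\eta$ in its objective adds $160\eta$ to this bound. Combining the proposition with Theorem~\ref{thm:lower} gives the main guarantee.

\begin{theorem}\label{thm:main}
Assume the Euclidean model \eqref{eq:model} and the slack condition \eqref{eq:slack}. For every integer $B\ge1$ and every $\varepsilon\in(0,1]$, the risk of Spectral Herding at any budget $n\ge2400\,B\log(2/\varepsilon)$ is at most
\[
C\bigl(R^*(B)+\varepsilon\bigr).
\]
\end{theorem}

When $R^*(B)>0$, choosing $\varepsilon=R^*(B)$ makes the guarantee purely multiplicative. Since Spectral Herding ignores the answers while selecting, the theorem also bounds the value of adaptivity in this model: at most a constant factor in error together with a logarithmic factor in labels.

\subsection{Parameter Adaptation}

Coverage methods must commit to a lengthscale. Function spaces can instead be added together, so one space can serve many lengthscales. Write $R^*_\sigma$ to show the dependence on $\sigma$.

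\begin{corollary}\label{cor:sigma}
In the cold start, there is a version of Spectral Herding whose queries and predictions use neither $\sigma$ nor $B$, with the following property. For every $\sigma>0$, every integer $B\ge1$ and every budget $n\ge CB\log^2(2B)$, its risk in the model with lengthscale $\sigma$ is at most $C\bigl(R^*_\sigma(B)+1/B\bigr)$.
\end{corollary}

\subsection{Connection to Uncertainty Coverage}

Let $d(x,S)=\min_{s\in S}d(x,s)$, with $d(x,\emptyset)=\infty$, and define
\[
\mathrm{UC}(S)=\sum_x\mu(x)\bigl(u(x)-d(x,S)\bigr)_+,\qquad
Q(B)=\min_{|S|\le B}\ \sum_x\mu(x)\min\bigl(u(x),d(x,S)\bigr).
\]
Where $u(x)>0$, the term $(u(x)-d(x,S))_+$ equals $u(x)\max_{s\in S}(1-d(x,s)/u(x))_+$. Thus $\mathrm{UC}$ is the uncertainty coverage of \citet{uherding}, with their Gaussian kernel replaced by a triangular one whose lengthscale at $x$ is $\sigma u(x)$. The quantity $Q(B)$ is the uncertainty that the best $B$ points leave uncovered.

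Given the labels of $S$, the \emph{nearest-source classifier} predicts at $x$ either the label of the closest point of $S$, or the value $f(x')$ at a point $x'$ minimizing $U(x')+d(x,x')$, whichever has the smaller error bound.

\begin{proposition}\label{prop:det}
Under \eqref{eq:model} and \eqref{eq:slack}, $\tfrac12Q(B)\le R^{\mathrm{det}}(B)\le Q(B)$ for every $B$.
\end{proposition}

Uncertainty coverage is therefore the right objective for deterministic selection, even when selection may be adaptive. The next result limits how far it can be from the spectral residual.

\begin{theorem}\label{thm:gap}
For Euclidean $d$ and every integer $k\ge1$, $\ Q(12k)\le40\sqrt{\log(4k)}\;T(k)$.
\end{theorem}

\begin{corollary}\label{cor:greedy}
Assume the Euclidean model \eqref{eq:model} and the slack condition \eqref{eq:slack}. Choose $n$ points by greedy maximization of $\mathrm{UC}$ and use the nearest-source classifier. If $B\ge1$, $\varepsilon\in(0,1]$ and $n\ge CB\log^2(2/\varepsilon)$, the risk is at most $C\sqrt{\log n}\,\bigl(R^*(B)+\varepsilon\bigr)$.
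\end{corollary}

\section{Comparison on the Hypercube}

We now exhibit a pool on which the two objectives separate. Take $\X=\{0,1\}^D$ with uniform weights, $d(x,x')=\norm{x-x'}/\sqrt D$, and a cold start.

\begin{proposition}\label{prop:cube}
On this pool:
\begin{enumerate}
\item[(a)] With at most $\frac12e^{D/8}$ labels, every deterministic selection rule has risk at least $1/8$, whatever classifier it uses. The same holds for every randomized rule that ignores the answers, if it uses the nearest-neighbor classifier.
\item[(b)] For $1\le j\le D$, Spectral Herding has risk at most $160/\sqrt{2j}$ at every budget $n\ge48\sum_{i<j}\binom Di$.
\end{enumerate}
\end{proposition}

Part (a) applies to MaxHerding, and to UHerding with a fixed random seed, for any kernel and any model. By part (b), Spectral Herding reaches error $\varepsilon$ with $D^{O(1/\varepsilon^2)}$ labels.

Taking $j=\lceil D/100\rceil$ gives $\sum_{i<j}\binom Di\le e^{0.06D}$. At $n=\lceil48e^{0.06D}\rceil$, Spectral Herding thus has risk $O(1/\sqrt{\log n})$. For large $D$, deterministic selection still has risk at least $1/8$ with $n^2$ labels. Hence the square-root-logarithmic factors in Theorem~\ref{thm:gap} and Corollary~\ref{cor:greedy} have the right order, even if coverage is allowed quadratically more labels.

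\section{Conclusion}

When a Euclidean distance bounds label disagreement and an uncertainty bounds prediction error, with factor-two slack, one semidefinite program describes the minimax risk of active learning on every pool. The description is accurate up to a constant in error and a logarithm in labels, and one answer-independent sequence of queries attains it at all budgets. Uncertainty coverage describes deterministic selection, which can be worse by a square root of a logarithm.

These are worst-case guarantees over $\cP(d,U)$. A particular label distribution may have further structure that adaptive methods can exploit. The guarantee for Spectral Herding concerns its own least-squares classifier, not an arbitrary network trained on the selected points. Our constants are large, the program has $N\times N$ matrix variables, and we make no empirical claim. We have not determined the best possible label overhead, or whether a constant factor can be attained efficiently for non-Euclidean dissimilarities.

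\appendix

\section{Proofs}\label{app:proofs}

We use two elementary facts. For unit vectors $v,v'$ and scalars $a,a'\ge0$,
\begin{equation}
\norm{av-a'v'}^2=(a-a')^2+aa'\norm{v-v'}^2 .
\label{eq:polar}
\end{equation}
For a standard Gaussian vector $\Gamma$, the signs of $\ip\Gamma v$ and $\ip\Gamma{v'}$ differ with probability $\angle(v,v')/\pi$, and
\begin{equation}
\frac{\norm{v-v'}}{\pi}\le\frac{\angle(v,v')}{\pi}\le\frac{\norm{v-v'}}2 .
\label{eq:angle}
\end{equation}

\subsection{Spectral Coverage}

Kirszbraun's theorem states that a $1$-Lipschitz map from any subset of a Euclidean space into another Euclidean space extends to a $1$-Lipschitz map on the whole space \citep{kirszbraun}.

\begin{lemma}\label{lem:lip}
Let $\Phi\in\cF$, $r(x)=\norm{\Phi(x)}^2$ and $F(x)=\norm{\Phi(x)}\,\Phi(x)$. There is a map $W$ from $\X$ into the target space of $\Phi$ such that, for all $x,x'$,
\[
\norm{W(x)-W(x')}\le15\,d(x,x'),\qquad \norm{W(x)-F(x)}\le r(x)/10 .
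\]
\end{lemma}

\begin{proof}
Fix $x\ne x'$, let primes denote values at $x'$, and write $d=d(x,x')$. Since $F-F'=\norm\Phi(\Phi-\Phi')+(\norm\Phi-\norm{\Phi'})\Phi'$,
\[
\norm{F-F'}^2\le(\norm\Phi+\norm{\Phi'})^2\norm{\Phi-\Phi'}^2\le2(r+r')d\le200\,d^2+\frac{r^2+r'^2}{100}.
\]
The last step uses $2rd\le100d^2+r^2/100$, and likewise for $r'$.

Give each point its own extra coordinate. With $(b_x)$ the standard basis of $\R^{\X}$, put
\[
a_x=\bigl(15\,g(x)/\sigma,\ r(x)\,b_x/10\bigr).
\]
Then $\norm{a_x-a_{x'}}^2=225d^2+(r^2+r'^2)/100$, so $a_x\mapsto F(x)$ is well defined and $1$-Lipschitz. Let $\tilde F$ be a Kirszbraun extension, and set $W(x)=\tilde F(15g(x)/\sigma,\,0)$. Both claims follow because $\tilde F$ is $1$-Lipschitz.
\end{proof}

\begin{lemma}\label{lem:info}
Let $\Gamma$ be a standard Gaussian vector and let $\omega$ be a function of $\Gamma$ taking at most $2^B$ values. Then $\E\norm{\E[\Gamma\mid\omega]}^2\le2B\log2$.
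\end{lemma}

\begin{proof}
Let $E$ be an event of probability $q>0$ and let $v=\E[\Gamma\mid E]$. By Jensen's inequality,
\[
e^{\norm v^2}\le\E\bigl[e^{\ip v\Gamma}\mid E\bigr]\le e^{\norm v^2/2}/q,
\]
so $\norm v^2\le2\log(1/q)$. Averaging over the values of $\omega$ gives twice its entropy, which is at most $2B\log2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $T(k)>0$.

\emph{Step 1: flatten the spectrum.}
Let $\Phi$ attain $T(k)$. The matrix $\sum_x\mu(x)\Phi(x)\Phi(x)^\top$ has the same nonzero eigenvalues $\lambda_i$ as $G_\Phi$. For each $i<k$, multiply the component of $\Phi$ along its $i$th eigenvector by $\sqrt{\lambda_k/\lambda_i}$. This is a linear contraction, so the new field, still called $\Phi$, lies in $\cF$. Put $r(x)=\norm{\Phi(x)}^2\le1$ and $t=\sum_x\mu(x)r(x)$. Then $t=k\lambda_k+T(k)$, and so
\begin{equation}
t\ge T(k),\qquad \sum_x\mu(x)\ip v{\Phi(x)}^2\le\frac tk\norm v^2\quad\text{for all }v .
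\label{eq:flat}
\end{equation}

Take $W$ from Lemma~\ref{lem:lip} and let $\rho(x)=\norm{W(x)}$. Since $\norm{F(x)}=r(x)$, we have $0.9\,r\le\rho\le1.1\,r$. Where $r(x)>0$, define the unit vectors $\Psi_x=\Phi(x)/\sqrt{r(x)}$ and $\Theta_x=W(x)/\rho(x)$. By \eqref{eq:polar}, $\rho(x)r(x)\norm{\Theta_x-\Psi_x}^2\le r(x)^2/100$. Hence
\begin{equation}
\norm{\Theta_x-\Psi_x}\le1/\sqrt{90}<0.11 .
\label{eq:close}
\end{equation}

\emph{Step 2: build a label distribution.}
Draw independently a labeling $Y^0$ from a distribution in $\cP(d/2,U/2)$, a level $\tau$ uniform on $[0,45]$, and a standard Gaussian vector $\Gamma$. Set
\[
\xi_x=\ind\{\rho(x)>\tau\}\,\ind\{\ip\Gamma{W(x)}>0\},\qquad Y_x=Y^0_x+\xi_x \pmod K .
\]
Then $\Pr(\xi_x=1)\le\rho(x)/45\le U(x)/2$.

Suppose $\rho(x)\le\rho(x')$. The values $\xi_x,\xi_{x'}$ can differ only if $\tau$ lies between $\rho(x)$ and $\rho(x')$, or if $\tau<\rho(x)$ and the two Gaussian signs differ. By \eqref{eq:angle} and then \eqref{eq:polar},
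\[
\Pr(\xi_x\ne\xi_{x'})\le\frac{\rho(x')-\rho(x)+\tfrac12\rho(x)\norm{\Theta_x-\Theta_{x'}}}{45}
\le\frac{\tfrac32\norm{W(x)-W(x')}}{45}\le\frac{d(x,x')}2 .
\]
(The term containing $\Theta$ is absent if $\rho(x)=0$.) By the union bound, the law of $Y$ belongs to $\cP(d,U)$.

\emph{Step 3: bound the error at a fixed level.}
Take any learner with at most $B$ queries. Condition on $Y^0$, $\tau$ and the learner's randomness, so that only $\Gamma$ is random. Each answer now has at most two possible values, so the transcript $\omega$ takes at most $2^B$ values. The output $h$ is a function of $\omega$. Write $\bar\Gamma=\E[\Gamma\mid\omega]$.

Fix $x$ with $\rho(x)>\tau$, and let
\[
\gamma=\ip\Gamma{\Theta_x},\qquad q_x=\Pr(h(x)\ne Y_x),\qquad \beta_x^2=\E\ip{\bar\Gamma}{\Psi_x}^2,\quad \beta_x\ge0 .
\]
Put $s=1$ if $h(x)=Y_x^0+1$, and $s=-1$ otherwise. If $s\gamma<0$, then $h(x)\ne Y_x$. Since $\gamma$ is standard normal, Cauchy--Schwarz gives
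\[
\sqrt{2/\pi}=\E|\gamma|=\E[s\gamma]+2\,\E\bigl[|\gamma|\,\ind\{s\gamma<0\}\bigr]\le\E[s\gamma]+2\sqrt{q_x}.
\]
Because $s$ is a function of $\omega$, \eqref{eq:close} gives
\[
\E[s\gamma]\le\E\bigl[s\ip{\bar\Gamma}{\Psi_x}\bigr]+\E\bigl|\ip\Gamma{\Theta_x-\Psi_x}\bigr|\le\beta_x+0.11\sqrt{2/\pi}.
\]
Therefore
\[
\tfrac12\le\bigl(0.89\sqrt{2/\pi}\bigr)^2\le(\beta_x+2\sqrt{q_x})^2\le5(\beta_x^2+q_x),
\]
that is, $q_x\ge\frac1{10}-\beta_x^2$.

On the set $\{\rho>\tau\}$ we have $1/r\le1.1/\tau$. By \eqref{eq:flat} and Lemma~\ref{lem:info},
\[
\sum_{x:\,\rho(x)>\tau}\mu(x)\beta_x^2\le\frac{1.1}\tau\,\E\sum_x\mu(x)\ip{\bar\Gamma}{\Phi(x)}^2
\le\frac{1.1}\tau\cdot\frac tk\cdot2B\log2\le\frac{2Bt}{k\tau}.
\]
So the conditional expected error is at least $\frac1{10}\mu\{\rho>\tau\}-2Bt/(k\tau)$.

\emph{Step 4: average over levels.}
Use this bound for $\tau\in[\varepsilon,1.1]$ and the bound zero elsewhere. Since $\rho\le1.1$,
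\[
\int_\varepsilon^{1.1}\mu\{\rho>\tau\}\,d\tau=\sum_x\mu(x)(\rho(x)-\varepsilon)_+\ge0.9\,t-\varepsilon .
\]
With $k\ge50B\log(2/\varepsilon)$, we obtain
\[
45\;\E\,\mu\{h\ne Y\}\ge\frac{0.9\,t-\varepsilon}{10}-\frac{2Bt}k\log\frac{1.1}\varepsilon
\ge0.09\,t-\frac\varepsilon{10}-0.04\,t=\frac t{20}-\frac\varepsilon{10}.
\]
The learner was arbitrary, so $T(k)\le t\le900R^*(B)+2\varepsilon$.
\end{proof}

\subsection{Spectral Herding}

Write $\norm\cdot_\mu$ for the norm of $L^2(\mu)$ and $\Pi_V$ for the orthogonal projection onto $V$, acting coordinatewise on vector-valued functions. The next lemma is due, with different constants, to \citet{chkifa}. We include a proof for the version used here.

\begin{lemma}\label{lem:ls}
Let $V$ be any $m$-dimensional space of functions on $\X$. Step 2 of Definition~\ref{def:alg} is well defined. For every fixed $z:\X\to\R$, the least-squares fit $\hat z\in V$ to the values $z(x_i)$, with weights $1/w_i(x_i)$, satisfies
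\[
\E\norm{z-\hat z}_\mu^2\le5\norm{z-\Pi_Vz}_\mu^2 .
\]
\end{lemma}

\begin{proof}
The case $m=0$ is trivial. We show by induction that $M_i\succ0$ and $\tr M_i^{-1}=1$, which is true for $i=0$.

Given this for $i-1$, the eigenvalues $\nu_j$ of $M_{i-1}$ are at least $1$. Hence $H_i\succeq\frac23M_{i-1}\succ0$ and $\tr H_i^{-1}\le\frac32$. Also
\[
0<\Delta_i:=\tr H_i^{-1}-\tr M_{i-1}^{-1}=\frac13\sum_j\frac1{\nu_j(\nu_j-1/3)}\le\frac13\tr H_i^{-2}.
\]
Since $\sum_x\mu(x)\varphi(x)\varphi(x)^\top=I$,
\begin{equation}
\sum_x\mu(x)w_i(x)=\frac{\tr H_i^{-2}}{\Delta_i}-\tr H_i^{-1}\ge\frac32 .
\label{eq:mass}
\end{equation}
Thus $x_i$ can be drawn, $w_i(x_i)>0$ and $M_i\succ0$. With $\varphi=\varphi(x_i)$, the Sherman--Morrison formula gives
\[
\tr M_i^{-1}=\tr H_i^{-1}-\frac{\varphi^\top H_i^{-2}\varphi}{w_i(x_i)+\varphi^\top H_i^{-1}\varphi}=\tr H_i^{-1}-\Delta_i=1 .
\]
This completes the induction.

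Let $\norm v_w^2=\sum_iv(x_i)^2/w_i(x_i)$. Since
\[
M_{6m}=-mI+\sum_i\varphi(x_i)\varphi(x_i)^\top/w_i(x_i)\succ0,
\]
every $v\in V$ satisfies $\norm v_w^2\ge m\norm v_\mu^2$. Put $z^\perp=z-\Pi_Vz$. Then $v=\hat z-\Pi_Vz$ is the projection of $z^\perp$ onto $V$ for the seminorm $\norm\cdot_w$, so $m\norm v_\mu^2\le\norm v_w^2\le\norm{z^\perp}_w^2$.

By \eqref{eq:mass}, given the earlier draws, $z^\perp(x_i)^2/w_i(x_i)$ has expectation at most $\frac23\norm{z^\perp}_\mu^2$. Summing over the $6m$ draws gives $\E\norm v_\mu^2\le4\norm{z^\perp}_\mu^2$. Finally, $\norm{z-\hat z}_\mu^2=\norm{z^\perp}_\mu^2+\norm v_\mu^2$.
\end{proof}

\begin{lemma}\label{lem:space}
Suppose that $\norm{\Phi-\Pi_V\Phi}_\mu^2\le\delta$ for all $\Phi\in\cF$. Then steps 2 and 3 of Definition~\ref{def:alg}, applied to $V$, use at most $6\dim V$ labels and have risk at most $80\,\delta$.
\end{lemma}

\begin{proof}
Let $Y\sim P\in\cP(d,U)$ and $Z(x)=e_{Y_x}-p(x)$. For probability vectors, squared Euclidean distance is at most $\ell_1$ distance. So \eqref{eq:model} and \eqref{eq:ref} give
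\[
\E\norm{Z(x)-Z(x')}^2\le2\,\E\norm{e_{Y_x}-e_{Y_{x'}}}^2+2\norm{p(x)-p(x')}^2\le8\,d(x,x').
\]
For any $x'$, both $\E\norm{e_{Y_x}-e_{f(x')}}^2$ and $\norm{p(x)-e_{f(x')}}^2$ are at most $2(U(x')+d(x,x'))$. Together with $\norm{Z(x)}^2\le2$, this gives $\E\norm{Z(x)}^2\le8u(x)$.

Hence $x\mapsto Z(x)/\sqrt8$, viewed as a map into the finite-dimensional space $L^2(P;\R^K)$, belongs to $\cF$. It follows that $\E\norm{Z-\Pi_VZ}_\mu^2\le8\delta$. The queries are independent of $Y$, so Lemma~\ref{lem:ls} applied to each coordinate gives $\E\norm{Z-\hat Z}_\mu^2\le40\delta$.

If the prediction at $x$ is wrong, some coordinate of $p(x)+\hat Z(x)$ other than $Y_x$ is at least as large as coordinate $Y_x$. Then $\norm{\hat Z(x)-Z(x)}^2=\norm{p(x)+\hat Z(x)-e_{Y_x}}^2\ge\frac12$. The expected error is therefore at most $80\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
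Let $\Pi$ project onto the span of the eigenvectors of $A$ with eigenvalue above $1/2$. Its rank is at most $2\tr A\le2k$, and $I-\Pi\preceq2(I-A)$. For every $\Phi\in\cF$,
\begin{equation}
\norm{\Phi-\Pi_V\Phi}_\mu^2=\tr\bigl((I-\Pi)G_\Phi\bigr)\le2\tr\bigl((I-A)G_\Phi\bigr)\le2\,T(k).
\label{eq:width}
\end{equation}
Now apply Lemma~\ref{lem:space}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Blocks $1,2,4,\dots,k$ together use fewer than $24k$ labels. So at budget $n$, the last completed block has either $k\ge N$, in which case $T(k)=0$, or $k>n/48\ge50B\log(2/\varepsilon)$. By Proposition~\ref{prop:upper} and Theorem~\ref{thm:lower}, the risk is at most $160\,(900R^*(B)+2\varepsilon)$.
\end{proof}

\subsection{Parameter Adaptation}

\begin{proof}[Proof of Corollary~\ref{cor:sigma}]
In the cold start $u\equiv1$, and a constant $p$ satisfies \eqref{eq:ref} for every $\sigma$. If all features coincide, the model does not depend on $\sigma$ and Theorem~\ref{thm:main} applies. Otherwise, let $\sigma_*$ be a quarter of the smallest positive feature distance, and write $\cF_\sigma$ and $T_\sigma$ for the objects with lengthscale $\sigma$. We use four facts.
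\begin{itemize}
\item The set $\cF_\sigma$ shrinks as $\sigma$ grows, and $T_\sigma(k)\le1$.
\item For $\sigma\le\sigma_*$, $\cF_\sigma=\cF_{\sigma_*}$, because $\norm{\Phi(x)-\Phi(x')}^2\le4$ always holds.
\item $T_{\sigma/2}(k)\le2T_\sigma(k)$, by rescaling $\Phi$.
\item For $k\ge1$, $T_\sigma(k)\le\max_{x,x'}\norm{g(x)-g(x')}/\sigma$, by projecting onto constant functions.
\end{itemize}

Modify block $k$ as follows. For $i=0,\dots,\log_2k$, let $\sigma_i$ be the smallest member of the grid $\{2^j\sigma_*:j\ge0\}$ with $T_{\sigma_i}(k)\le2^{-i}$. It exists by the last fact. Let $V$ be the sum of the spaces that step 1 produces for these lengthscales, and run steps 2 and 3 on $V$. Blocks up to $k$ now use at most $24k(1+\log_2k)$ labels.

Fix $\sigma$. Let $\sigma'$ be the grid point in $(\sigma/2,\sigma]$, or $\sigma'=\sigma_*$ if $\sigma<\sigma_*$. Then $\cF_\sigma\subseteq\cF_{\sigma'}$ and $T_{\sigma'}(k)\le2T_\sigma(k)$. Let $i\le\log_2k$ be the largest index with $T_{\sigma'}(k)\le2^{-i}$. Then $\sigma_i\le\sigma'$, so $\cF_\sigma\subseteq\cF_{\sigma_i}$, and $2^{-i}\le\max(4T_\sigma(k),1/k)$. By \eqref{eq:width} and Lemma~\ref{lem:space}, the block has risk at most $160\max(4T_\sigma(k),1/k)$.

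End the sequence with a block that labels the whole pool once $k\ge N$. At budget $n\ge CB\log^2(2B)$, the last completed block is either this one or has $k\ge50B\log(2B)$. Theorem~\ref{thm:lower} with $\varepsilon=1/B$ finishes the proof.
\end{proof}

\subsection{Connection to Uncertainty Coverage}

\begin{proof}[Proof of Proposition~\ref{prop:det}]
By \eqref{eq:model}, the nearest-source classifier errs at $x$ with probability at most $\min(u(x),d(x,S))$. This proves the upper bound.

For the lower bound, fix a deterministic selection rule. Draw $Y^0$ from a distribution in $\cP(d/2,U/2)$, and let $S$ be the set that the rule queries when the labels are $Y^0$. The function $\ell(x)=\min(u(x),d(x,S))$ is $1$-Lipschitz, is at most $\min(1,U(x))$, and vanishes on $S$. With $\tau$ independent and uniform on $[0,2]$, set
\[
\xi_x=\ind\{\ell(x)>\tau\},\qquad Y=Y^0+\xi\pmod K .
\]
Given $Y^0$, we have $\Pr(\xi_x=1)=\ell(x)/2$ and $\Pr(\xi_x\ne\xi_{x'})\le d(x,x')/2$. So the law of $Y$ lies in $\cP(d,U)$.

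Since $Y=Y^0$ on $S$, the rule has the same transcript on $Y$ as on $Y^0$. Its output is therefore independent of $\tau$ given $Y^0$. It errs at $x$ with conditional probability at least $\min(\ell(x)/2,\,1-\ell(x)/2)=\ell(x)/2$. Summing over $x$ gives at least $Q(B)/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $Q=Q(12k)$. We may assume $Q>0$, and we put $\theta=Q/(24k)$.

\emph{Step 1: local radii.}
Let $r_0(x)>0$ be the unique solution of
\[
\sum_z\mu(z)\bigl(r_0(x)-d(x,z)\bigr)_+=\theta .
\]
The triangle inequality shows that $r_0$ is $1$-Lipschitz, and hence so is $r=\min(r_0,u)$. Put $t=\sum_x\mu(x)r(x)$.

Scan the points with $r(x)<u(x)$ in increasing order of $r$, adding $x$ to an initially empty set $S$ when $d(x,S)>2r(x)$. At the end, $\min(u(x),d(x,S))\le2r(x)$ for every $x\in\X$. The balls of radius $r(s)$ around the points $s\in S$ are disjoint. For each such $s$ we have $r(s)=r_0(s)$, so
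\[
\theta=\sum_z\mu(z)\bigl(r(s)-d(s,z)\bigr)_+\le\sum_{z:\,d(s,z)\le r(s)}\mu(z)r(z).
\]
Thus $|S|\theta\le t$. If $|S|>12k$, this gives $t\ge Q/2$. If $|S|\le12k$, then $Q\le2t$ by the definition of $Q$. In both cases
\begin{equation}
t\ge Q/2=12k\theta .
\label{eq:t}
\end{equation}

\emph{Step 2: a feasible field.}
Let $L=\lceil9\log(4k)\rceil$. On the points with $r>0$, writing $r=r(x)$, $r'=r(x')$ and $d=d(x,x')$, define
\[
\kappa(x,x')=\Bigl(\frac{2rr'}{r^2+r'^2+d^2}\Bigr)^L
=\frac{(2rr')^L}{(L-1)!}\int_0^\infty s^{L-1}e^{-sr^2}e^{-sr'^2}e^{-sd^2}\,ds .
\]
Gaussian kernels on Euclidean space are positive semidefinite, so $\kappa$ is too. Its diagonal is $1$, so $\kappa(x,x')=\ip{\Psi_x}{\Psi_{x'}}$ for some unit vectors $\Psi_x$. Since $|r-r'|\le d$,
\[
1-\kappa(x,x')\le\min\Bigl(1,\ L\,\frac{(r-r')^2+d^2}{r^2+r'^2+d^2}\Bigr)
\le\min\Bigl(1,\frac{Ld^2}{rr'}\Bigr)\le\frac{\sqrt L\,d}{\sqrt{rr'}} .
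\]
By \eqref{eq:polar},
\[
\norm{\sqrt r\,\Psi_x-\sqrt{r'}\,\Psi_{x'}}^2\le|r-r'|+2\sqrt L\,d\le3\sqrt L\,d .
\]
Set $\Phi(x)=\bigl(r(x)/(3\sqrt L)\bigr)^{1/2}\Psi_x$, and $\Phi(x)=0$ where $r(x)=0$. If $r(x')=0$, then $r(x)\le d(x,x')$, so the distance constraint holds for these pairs as well. Since $r\le u$, we have $\Phi\in\cF$.

\emph{Step 3: its spectrum.}
Restricted to $\{r>0\}$, the matrix $3\sqrt L\,G_\Phi$ has trace $t$ and is similar to the nonnegative matrix with entries $\kappa(x,x')\mu(x')r(x')$. Its largest eigenvalue is at most the largest row sum of the latter. Fix a row $x$.

If $d\le r/2$, then $r'\le r+d\le3(r-d)$. As $r\le r_0(x)$, these points contribute at most $3\theta$, which is at most $t/(4k)$ by \eqref{eq:t}.

If $d>r/2$, then
\[
\frac{2rr'}{r^2+r'^2+d^2}\le\frac r{\sqrt{r^2+d^2}}\le\sqrt{4/5}.
\]
These points contribute at most $(4/5)^{L/2}\,t\le t/(4k)$.

So the $k$ largest eigenvalues of $3\sqrt L\,G_\Phi$ sum to at most $t/2$. Therefore $T(k)\ge t/(6\sqrt L)\ge Q/(12\sqrt L)$. The claim follows from $L\le10\log(4k)$.
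\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:greedy}]
Let $k=\lceil50B\log(2/\varepsilon)\rceil$. The function $\mathrm{UC}$ is monotone, submodular, zero on the empty set, and at most $1$. By \citet{nwf}, the greedy set $S_n$ satisfies
\[
\mathrm{UC}(S_n)\ge\bigl(1-e^{-n/(12k)}\bigr)\max_{|S|\le12k}\mathrm{UC}(S).
\]
The risk of the nearest-source classifier is at most $\sum_x\mu(x)u(x)-\mathrm{UC}(S_n)\le Q(12k)+e^{-n/(12k)}$. For large $C$, we have $n\ge12k\log(1/\varepsilon)$ and $n\ge4k$. Theorems~\ref{thm:gap} and~\ref{thm:lower} then bound the risk by $40\sqrt{\log n}\,(900R^*(B)+2\varepsilon)+\varepsilon$.
\end{proof}

\subsection{Comparison on the Hypercube}

\begin{proof}[Proof of Proposition~\ref{prop:cube}]
(a) Here $u\equiv1$, and $d^2$ is the fraction of coordinates in which two points differ. By Hoeffding's inequality, a ball of radius $1/2$ has mass at most $e^{-D/8}$. If $|S|\le B\le\frac12e^{D/8}$, at least half of the pool is farther than $1/2$ from $S$. So $Q(B)\ge1/4$, and Proposition~\ref{prop:det} gives $R^{\mathrm{det}}(B)\ge1/8$.

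For the second claim, label $x$ by the sign of $\ip\Gamma{v_x}$, where $v_x=(2x-\mathbf 1)/\sqrt D$ and $\Gamma$ is standard Gaussian. These are unit vectors with $\norm{v_x-v_{x'}}=2d(x,x')$. By \eqref{eq:angle},
\[
\tfrac2\pi\,d(x,x')\le\Pr(Y_x\ne Y_{x'})\le d(x,x').
\]
This distribution lies in $\cP(d,U)$. For any $S$ chosen independently of $Y$, the nearest-neighbor classifier has expected error at least $\frac2\pi Q(B)>\frac18$.

(b) We use the noise-sensitivity argument of \citet{kos04}. Let $\Phi\in\cF$ have vector-valued Fourier--Walsh coefficients $\hat\Phi(J)$ for $J\subseteq\{1,\dots,D\}$. Let $x$ be uniform, and obtain $x'$ by flipping each coordinate independently with probability $1/(2j)$. Then
\[
\frac1{\sqrt{2j}}\ge\E\,d(x,x')\ge\E\norm{\Phi(x)-\Phi(x')}^2
=2\sum_J\Bigl(1-\bigl(1-\tfrac1j\bigr)^{|J|}\Bigr)\norm{\hat\Phi(J)}^2
\ge\sum_{|J|\ge j}\norm{\hat\Phi(J)}^2 .
\]
The last sum is the squared distance from $\Phi$ to the polynomials of degree less than $j$, a space of dimension $k_0=\sum_{i<j}\binom Di$. Hence $T(k_0)\le1/\sqrt{2j}$. At budget $n\ge48k_0$, Spectral Herding has completed a block with $k\ge k_0$, and Proposition~\ref{prop:upper} applies.
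\end{proof}

\end{document}
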